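# The Cost of the Marginalization Property in Nonparametric Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution estimate has the marginalization property if the distribution it assigns to each linear combination of the variables depends only on the sample values of that combination. The filtered-variate Dirichlet estimate of Dickey, Garthwaite, and Bian (1989) is a nonlinear example. We find, up to constant factors, the best worst-case accuracy compatible with this property in any fixed dimension $k\ge2$, for estimates that are probability distributions for every sample. Neither linearity nor equivariance is assumed. On any sufficiently large Sobolev class of order two or more with bounded first moments, each such estimate is matched by a normal kernel estimate with a single bandwidth. The comparison holds simultaneously for the mean integrated squared errors of the joint density, the marginal densities of every dimension, and the univariate distribution functions, with marginal errors averaged over orientations. Thus no amount of smoothness improves the rate $n^{-4/(k+4)}$, and an estimate attaining this rate does no better on its marginals. Consistency for the density can be combined with root-$n$ accuracy for the distribution functions exactly when $k\le3$. The lower bounds already hold on a finite-parameter family of uniformly small perturbations of any density that is smooth and positive on some ball. If that density is smooth everywhere and compactly supported, the best rate in total variation is $n^{-2/(k+4)}$, to within a logarithmic factor.

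## 1. INTRODUCTION

Since Rosenblatt (1956), it has been understood that nonnegativity limits the accuracy of a kernel density estimate. In $k$ dimensions the mean integrated squared error is of order $n^{-4/(k+4)}$ at best, however smooth the population. Kernels taking negative values do better (Bartlett 1963). The limitation is usually regarded as a defect of linear methods, since a nonlinear correction restores nonnegativity at no cost in accuracy (Gajek 1986).

Dickey, Garthwaite, and Bian (1989) proposed a nonlinear estimate of a different kind, the distribution of a randomly weighted average of dilated data points. They emphasized its marginalization property: estimating the distribution of a linear function of the variables directly gives the same answer as estimating the joint distribution and then transforming it. They asked how close their estimate comes to the population, and their simulations suggested that it might improve on the empirical distribution while also having a density.

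We take up this question for all estimates with the marginalization property at once. Such an estimate may treat each one-dimensional projection of the sample by an arbitrary nonlinear rule, and by a different rule in each direction. We require only that, for every sample, the results be the marginals of one probability distribution on $R^k$, where $k\ge2$. This is enough to bring back the limitation of nonnegative kernels. Every such estimate has an effective bandwidth $h$ for which the worst-case mean integrated squared error of its $j$-dimensional marginals, averaged over orientations, is at least a constant times
$$h^4+1/(nh^j),\qquad j=1,\ldots,k.$$
The worst case need only be taken over a finite-parameter family of small perturbations of one smooth population. When that population has compact support, either nonnegativity or the marginalization property alone allows error of order $1/n$ on the same family.

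The closest earlier lower bounds known to us concern kernel estimates and, more generally, linear estimates (Donoho, Johnstone, Kerkyacharian, and Picard 1996). O'Sullivan and Pawitan (1993) built multivariate density estimates from univariate ones by tomography. Bickel and Ritov (2003) asked when one estimate can serve both for a density and for root-$n$ estimation of its functionals. A cost of affine equivariance, for robust estimation of a mean, was found by Chen and Cherapanamjeri (2023).

Our proof borrows three ideas. Korovkin (1960) tested a positive linear operator on a function having a double zero. Brown and Low (1996) transferred a risk bound from one population to another through a likelihood ratio. The second moment of a likelihood ratio mixed over the position of a small bump is a standard tool in testing (Ingster and Suslina 2003). The additional ingredient, which takes the place of linearity, is a random density with a zero that no single marginal can locate.

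Section 2 defines the risks and evaluates them for kernel estimates. Section 3 introduces the family of populations, and Section 4 states the lower bound and its consequences. The proof occupies Sections 5 and 6. Total variation is treated in Section 7, and the scope of the results is discussed in Section 8.

## 2. A FIRST EXAMPLE: THE NORMAL KERNEL ESTIMATE

Throughout, $k\ge2$ is fixed, $X=(x_1,\ldots,x_n)$ is a random sample from a density $f$ on $R^k$, and $u$ denotes a unit vector. A **distribution estimate** is a probability distribution $T=T(\cdot\mid X)$ on $R^k$ depending measurably on $X$. It has the **marginalization property** if, for every $u$, the distribution of $u\cdot y$ under $y\sim T$ depends on $X$ only through $u\cdot x_1,\ldots,u\cdot x_n$. Writing a hat for a characteristic function, we then have
$$\hat T(ru\mid X)=\tau(r,u;\,u\cdot x_1,\ldots,u\cdot x_n),\tag{2.1}$$
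with the measurable function $\tau(r,u;s_1,\ldots,s_n)=\hat T(ru\mid s_1u,\ldots,s_nu)$. The corresponding property for marginals of every dimension follows from (2.1).

One example is the distribution of $\sum w_ix_i+y_0$, where the weights $w_i$ and the vector $y_0$ have any joint distribution not depending on the data. This includes the filtered-variate Dirichlet estimate, for every choice of its parameters as functions of $n$ and $k$. It also includes the **normal kernel estimate**
$$K_h=n^{-1}\sum_i N(x_i,h^2I).$$

For $j=1,\ldots,k$, let $R_j(T,f)$ be the mean integrated squared error of the marginal density on a $j$-dimensional subspace, averaged uniformly over such subspaces. The integrated squared error is taken to be infinite when the difference of the two marginals has no square-integrable density. Thus $R_k$ is the usual risk for the joint density. Let $R_0(T,f)$ be the mean integrated squared error of the distribution function of $u\cdot y$, averaged uniformly over $u$. Plancherel's theorem and polar coordinates give, with positive constants $c_{jk}$,
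$$R_j(T,f)=c_{jk}\int E|\hat T(t)-\hat f(t)|^2\,|t|^{j-k}\,dt,\qquad j=1,\ldots,k,\tag{2.2a}$$
$$R_0(T,f)=c_{0k}\int E|\hat T(t)-\hat f(t)|^2\,|t|^{-1-k}\,dt.\tag{2.2b}$$

For a class $\mathcal F$ of densities, write $R_j(T,\mathcal F)=\sup_{f\in\mathcal F}R_j(T,f)$. The **Sobolev class** $\mathcal F_s(A)$ consists of the densities satisfying
$$\int(1+|t|^2)^s|\hat f(t)|^2\,dt\le A,\qquad \int|x|f(x)\,dx\le A.$$

**Theorem 2.1** There is a constant $C=C(k,A)$ such that, for $0<h\le1$,
$$R_j(K_h,\mathcal F_2(A))\le C\,[\,h^4+1/(nh^j)\,],\qquad j=0,1,\ldots,k.\tag{2.3}$$

*Proof.* Separating squared bias and variance gives
$$E|\hat K_h-\hat f|^2\le\tfrac14h^4|t|^4|\hat f|^2+n^{-1}(1-|\hat f|^2)\,e^{-h^2|t|^2}.$$
Insert this in (2.2). The first term contributes $O(h^4)$, by $|\hat f|\le1$ on $|t|\le1$ and the Sobolev bound elsewhere. For $j\ge1$ the second contributes $O(1/(nh^j))$. For $j=0$, use the fact that $\int(1-|\hat f|^2)|t|^{-1-k}dt$ is a constant multiple of $E|x_1-x_2|$. ∎

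## 3. POLYNOMIAL PERTURBATIONS OF A POPULATION

Let $f_*$ be a density that is positive and infinitely differentiable on a neighborhood of the closed unit ball $B$. Any other ball can be reduced to this one by a change of origin and scale. Fix an integer $\alpha\ge3$ and a number $\varepsilon$ with $0<\varepsilon\le\frac12\min_Bf_*$, and put
$$\omega(x)=(1-|x|^2)_+^{\alpha}.$$

For an integer $d\ge3$, let $\mathcal P$ be the space of polynomials $p$ of degree at most $d$ with $\int\omega p=0$. One member, which we shall call $p_1$, has the form $1-\text{const}\cdot|x|^2$. The symbol $\|\cdot\|$ denotes the maximum norm on $B$, or on $[-1,1]$ for a function of one variable. Define the **perturbation family**
$$\mathcal G=\{f_*+\omega p:\ p\in\mathcal P,\ \|p\|\le\varepsilon\}.\tag{3.1}$$
Its members are densities, bounded below by $f_*/2$ and uniformly within $\varepsilon$ of $f_*$.

The marginals of these densities have a form familiar in tomography (Davison and Grünbaum 1981). Suppose $x$ has density proportional to $\omega$. Given $u\cdot x=s$, it is distributed as $su+(1-s^2)^{1/2}v$, where $v$ has density proportional to $(1-|v|^2)_+^\alpha$ on the subspace orthogonal to $u$. For a continuous function $\psi$ on $B$, write
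$$M_u\psi(s)=E\,\psi\big(su+(1-s^2)^{1/2}v\big).\tag{3.2}$$
Let $\omega_1$ be the one-dimensional marginal of $\omega$, and $f_{*u}$ the marginal of $f_*$ in direction $u$. Let $\mathcal Q$ be the space of univariate polynomials $\pi$ of degree at most $d$ with $\int\omega_1\pi=0$.

**Lemma 3.1** We have $\|M_u\psi\|\le\|\psi\|$. The operator $M_u$ maps $\mathcal P$ onto $\mathcal Q$, depends smoothly on $u$, and maps $\{\|p\|<\varepsilon\}$ onto $\{\|\pi\|<\varepsilon\}$. The marginal of $f_*+\omega p$ in direction $u$ is
$$\mu_{u,\pi}=f_{*u}+\omega_1\pi,\qquad \pi=M_up.\tag{3.3}$$
For $\|\pi\|\le\varepsilon$, this is a probability density, bounded below on $[-\frac34,\frac34]$ by a positive constant not depending on $u$ or $\pi$.

*Proof.* The norm bound and (3.3) hold because $M_u$ is a conditional expectation. The odd moments of $v$ vanish, so $M_u$ takes polynomials to polynomials without raising the degree. Smoothness follows by choosing, locally, a smooth orthonormal frame containing $u$. Finally, $p(x)=\pi(u\cdot x)$ satisfies $M_up=\pi$ and $\|p\|=\|\pi\|$. This proves both surjectivity statements, and shows that $\mu_{u,\pi}\ge f_{*u}/2$ when $\|\pi\|\le\varepsilon$. ∎

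On this family, neither of our two requirements is costly by itself.

**Theorem 3.1** (Either requirement alone.) Suppose $f_*$ has compact support. The bounds $R_j(T,\mathcal G)=O(1/n)$, $j=0,\ldots,k$, are attained by a signed estimate having the marginalization property. They are also attained by a distribution estimate, if the marginalization property is not required.

*Proof.* There is a unique $\tilde p\in\mathcal P$ for which $f_*+\omega\tilde p$ has the sample moments of all orders up to $d$. It is an unbiased estimate of $p$, with covariance matrix $O(1/n)$. Each loss in (2.2) is a quadratic form in $\tilde p-p$, so each risk is $O(1/n)$. The polynomial $M_u\tilde p$ is determined by the sample moments of $u\cdot x$, which gives the marginalization property.

For the second assertion, project $\tilde p$ on the convex set $\{\|p\|\le\varepsilon\}$ in any Euclidean norm on $\mathcal P$. This does not increase its distance from $p$. ∎

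## 4. THE LOWER BOUND

When the two requirements are imposed together, inequality (2.3) is reversed.

**Theorem 4.1** (The effective bandwidth.) Let $k\ge2$, and let $f_*$, $\alpha$, and $\varepsilon$ be as in Section 3. There exist a degree $d$ and a constant $c>0$ with the following property. For every $n$, and every distribution estimate $T$ having the marginalization property, there is an $h\in(0,1]$ such that
$$R_j(T,\mathcal G)\ge c\,[\,h^4+1/(nh^j)\,],\qquad j=0,1,\ldots,k.\tag{4.1}$$

The estimate may be designed with full knowledge of $\mathcal G$. The proof is completed in Section 6.

Call $\mathcal F$ a **standard class** if $\mathcal G\subset\mathcal F\subset\mathcal F_2(A)$ for some $A$ and some family $\mathcal G$ supplied by the theorem. If $f_*$ is smooth with compact support, then $\mathcal G$ is itself a standard class, and it is bounded in the Sobolev norm of order $\alpha$. Since $\alpha$ is arbitrary, $\mathcal F_s(A)$ is a standard class for every $s\ge2$ and all sufficiently large $A$. Theorems 2.1 and 4.1 give the following at once.

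**Corollary 4.1** Let $\mathcal F$ be a standard class. There is a constant $C$ such that, for every $n$ and every distribution estimate $T$ having the marginalization property, a single bandwidth $h$ satisfies
$$R_j(K_h,\mathcal F)\le C\,R_j(T,\mathcal F),\qquad j=0,1,\ldots,k.$$

**Corollary 4.2** Let $\mathcal F$ be a standard class. Consider sequences $T_n$ of distribution estimates having the marginalization property, and write $R_j=R_j(T_n,\mathcal F)$.

(i) For $j=1,\ldots,k$, the smallest attainable order of $R_j$ is $n^{-4/(j+4)}$.

(ii) If $R_k=O(n^{-4/(k+4)})$, then each of $R_0,\ldots,R_k$ is at least a constant times $n^{-4/(k+4)}$.

(iii) A sequence with $R_k\to0$ and $R_0=O(1/n)$ exists if and only if $k\le3$.

*Proof.* For (i), minimize over $h$ in (2.3) and (4.1). Under the hypothesis of (ii), the case $j=k$ of (4.1) forces $h$ to be at least of order $n^{-1/(k+4)}$, and every risk is at least $ch^4$. For (iii), $R_0=O(1/n)$ forces $h=O(n^{-1/4})$, so $R_k$ is at least of order $n^{k/4-1}$. When $k\le3$, the estimate $K_h$ with $h=n^{-1/4}$ has both properties. ∎

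For comparison, unrestricted estimates attain $R_k=O(n^{-2s/(2s+k)})$ on $\mathcal F_s(A)$, and the empirical distribution attains $R_0=O(1/n)$.

The averaging over orientations can be dropped for an estimate that commutes with rotations, as the filtered-variate Dirichlet estimate does. On a rotation-invariant class, the worst-case risk for the first $j$ coordinates is then at least $R_j(T,\mathcal F)$.

## 5. A ZERO HIDDEN FROM THE MARGINALS

From here on, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $h$, $u$, or $T$. We shall use the fact that the image of a smooth compactly supported density under a submersion is again smooth and compactly supported. This follows from a partition of unity, since a submersion is locally a coordinate projection.

A narrow dip in a multivariate density has little effect on its univariate marginals, even if the dip reaches zero. We first show that its position can also be left uncertain, given any one marginal.

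**Lemma 5.1** For a suitable degree $d$, there is a random pair $(Z,\bar p)$, confined to a compact subset of $R^k\times\mathcal P$, with the following properties.

(i) $|Z|\le\frac14$ and $p_1(Z)\ge\frac12$.

(ii) The function $f_0=f_*+\omega\bar p$ satisfies $f_0(Z)=0$, and $f_0(x)\ge c|x-Z|^2$ on $B$.

(iii) $\|M_u\bar p\|\le\varepsilon/2$ for every $u$.

(iv) For every $u$, the pair $(u\cdot Z,M_u\bar p)$ has a density $q(u,\zeta,\pi)$ on $R\times\mathcal Q$, and $q$ is infinitely differentiable jointly in its three arguments.

*Proof.* Choose smooth nonnegative functions $\chi_1,\chi_2$ supported in $B$. Let $\chi_1(0)=1$ and $1-\chi_1(x)\ge c\min(|x|^2,1)$, and let $\chi_2$ vanish near the origin but not identically. For $0<\ell\le\frac12$, put
$$\psi(x)=\frac{f_*(x)}{\omega(x)}\,[\lambda\chi_2(x/\ell)-\chi_1(x/\ell)],$$
with $\psi=0$ outside $|x|\le\ell$. Choose $\lambda>0$ so that $\int\omega\psi=0$. Then $\lambda$ and $\|\psi\|$ stay bounded as $\ell\to0$.

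The vector $v$ in (3.2) has a bounded density in $k-1$ dimensions, so $\|M_u\psi\|\le C\ell^{k-1}$. Fix $\ell$ to make this less than $\varepsilon/4$. The function $f_*+\omega\psi$ vanishes with its gradient at the origin, has a positive definite Hessian there, and is positive elsewhere on $B$.

Polynomials are dense in $C^2(B)$, and an approximation can be corrected to satisfy finitely many continuous linear conditions exactly. Hence there is a polynomial $p_0$, as close to $\psi$ in $C^2(B)$ as we wish, with the same value and gradient at the origin and with $\int\omega p_0=0$. Take it close enough that $f_*+\omega p_0$ retains the properties just listed and $\sup_u\|M_up_0\|<\varepsilon/3$. Let $d=\max(3,\deg p_0)$.

Now consider
$$\mathcal M=\{(z,p):\ |z|<\tfrac14,\ p\in\mathcal P,\ (f_*+\omega p)(z)=0,\ \nabla(f_*+\omega p)(z)=0\}.$$
The equations prescribe $p(z)$ and $\nabla p(z)$ as smooth functions of $z$. These $k+1$ conditions are independent on $\mathcal P$, since any affine function can be brought into $\mathcal P$ by adding a multiple of $|x-z|^2$. Thus $\mathcal M$ is a smooth bundle of affine spaces over the ball $|z|<\frac14$. Properties (i) and (iii) hold on a neighborhood of $(0,p_0)$ in $\mathcal M$ by continuity. So does (ii), by Taylor's formula near the origin and strict positivity away from it.

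We claim that, for every $u$, the map $(z,p)\mapsto(u\cdot z,M_up)$ from $\mathcal M$ to $R\times\mathcal Q$ has a surjective differential at $(0,p_0)$. Since $z$ varies freely, it suffices that $M_u$ map
$$\{p\in\mathcal P:\ p(0)=0,\ \nabla p(0)=0\}$$
onto $\mathcal Q$. Because $k\ge2$, there is a unit vector $u'$ orthogonal to $u$. The polynomials
$$(u\cdot x)^l\quad(2\le l\le d),\qquad (u'\cdot x)^2,\qquad (u\cdot x)(u'\cdot x)^2$$
vanish with their gradients at the origin. Their images under $M_u$ are positive multiples of $s^l$, $1-s^2$, and $s(1-s^2)$, which span all polynomials of degree at most $d$. A preimage of a member of $\mathcal Q$ automatically lies in $\mathcal P$. This proves the claim.

By compactness of the sphere, $(u,z,p)\mapsto(u,u\cdot z,M_up)$ is a submersion on the product of the sphere with a small neighborhood of $(0,p_0)$. Give $(Z,\bar p)$ a smooth density on $\mathcal M$ with compact support in that neighborhood. Then (iv) follows. ∎

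We next push the density slightly below zero and repair it on a small ball. For $0<h\le\frac14$, define
$$g=f_*+\omega(\bar p-\gamma h^2p_1),\qquad f_1(x)=g(x)+h^2\,b\big((x-Z)/h\big).\tag{5.1}$$

**Lemma 5.2** There are a constant $\gamma>0$ and a smooth radial function $b$, supported in $B$ with $\int b=0$, such that for all $0<h\le\frac14$,
$$g(Z)\le-ch^2,\qquad \|M_u(\bar p-\gamma h^2p_1)\|\le 3\varepsilon/4,$$
and $f_1$ is a probability density.

*Proof.* Let $c_0$ be the constant in Lemma 5.1(ii). Start with a smooth radial $b$, supported in $B$, with integral zero and $b(0)>0$. Multiply it by a small positive number, so that $\inf_v[c_0|v|^2+b(v)]>0$. For $x=Z+hv$ in $B$,
$$f_1(x)\ge h^2\,[\,c_0|v|^2+b(v)-\gamma\|p_1\|\,],$$
which is positive for small $\gamma$. Outside $B$ we have $f_1=f_*$, and both perturbations integrate to zero. The other assertions follow from Lemma 5.1, provided also $\gamma\|p_1\|\le\varepsilon/4$. ∎

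Thus $g$ is negative at $Z$, although each of its univariate marginals is also a marginal of some member of $\mathcal G$.

## 6. THE BOUND BY CHANGE OF MEASURE

Fix a smooth probability density on $\mathcal P$ that is positive exactly on $\{\|p\|<\varepsilon\}$. We compare two experiments.

- In experiment 0, $p$ is drawn from this density, and the sample is drawn from $f=f_*+\omega p\in\mathcal G$.
- In experiment 1, $(Z,\bar p)$ is drawn as in Lemma 5.1, and the sample is drawn from $f_1$.

Write $E_0$ and $E_1$ for the two expectations. By Lemma 3.1, in experiment 0 the polynomial $M_up$ has a density $q_0(u,\pi)$ that is jointly smooth and is positive for $\|\pi\|<\varepsilon$.

Let $b_1$ be the one-dimensional marginal of $b$. It is smooth, is supported in $[-1,1]$, and has integral zero. In experiment 0, with $\pi=M_up$, define
$$a_u(\zeta)=\frac{q(u,\zeta,\pi+\gamma h^2M_up_1)}{q_0(u,\pi)}.\tag{6.1}$$
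This vanishes unless $|\zeta|\le\frac14$ and $\|\pi\|\le3\varepsilon/4$. Hence it is bounded, together with each of its derivatives in $(u,\zeta)$, uniformly in $p$ and $h$. For $|\zeta|\le\frac14$, put
$$\xi_{u,\zeta}(s)=\frac{h^{k+1}\,b_1((s-\zeta)/h)}{\mu_{u,\pi}(s)},\qquad L_{u,\zeta}=\prod_{i=1}^n[1+\xi_{u,\zeta}(u\cdot x_i)],\tag{6.2}$$
taking $\xi=0$ where its numerator vanishes. Finally, for $r>0$, put
$$V(ru)=\int a_u(\zeta)\,L_{u,\zeta}\,e^{-ir\zeta}\,d\zeta.\tag{6.3}$$

**Lemma 6.1** (Transfer between the experiments.) If $T$ has the marginalization property, then for every $t\ne0$,
$$E_1\big[(\hat T(t)-\hat g(t))\,e^{-it\cdot Z}\big]=E_0\big[(\hat T(t)-\hat f(t))\,V(t)\big].\tag{6.4}$$

*Proof.* Write $t=ru$. In experiment 1, put $\zeta=u\cdot Z$ and $\pi=M_u(\bar p-\gamma h^2p_1)$. The joint density of $(\zeta,\pi)$ is the numerator of (6.1). The marginal of $g$ in direction $u$ is $\mu_{u,\pi}$, and that of $f_1$ is $\mu_{u,\pi}(1+\xi_{u,\zeta})$. By (2.1), the left side of (6.4) is therefore
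$$\iint q(u,\zeta,\pi+\gamma h^2M_up_1)\,e^{-ir\zeta}\;E_\pi\big[(\tau-\hat\mu_{u,\pi}(r))\,L_{u,\zeta}\big]\,d\zeta\,d\pi,$$
where, under $E_\pi$, the $n$ projected observations are independent with density $\mu_{u,\pi}$. Conditioning on $M_up=\pi$ in experiment 0 gives the same expression for the right side. ∎

Put $h_n=\frac14n^{-1/(2k+3)}$.

**Lemma 6.2** (Size of the multiplier.) For $0<h\le h_n$,
$$\big(E_0|V(t)|^2\big)^{1/2}\le C\big[(1+|t|)^{-k-1}+n^{1/2}h^{k+2}(1+h|t|)^{-k-1}\big].\tag{6.5}$$

*Proof.* Condition on $p$, and suppress the indices $u$ and $\pi$. Since $\int\xi_\zeta\,\mu=0$,
$$E(L_\zeta L_{\zeta'})=(1+\rho)^n,\qquad \rho=\int\xi_\zeta\,\xi_{\zeta'}\,\mu.$$
Consequently,
$$E|V(ru)|^2=\Big|\int a(\zeta)e^{-ir\zeta}d\zeta\Big|^2+\iint a(\zeta)a(\zeta')\,e^{-ir(\zeta-\zeta')}\,[(1+\rho)^n-1]\,d\zeta\,d\zeta'.\tag{6.6}$$
The first term is at most $C(1+r)^{-2k-2}$, by the smoothness of $a$.

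In the second term, substitute $\zeta=\zeta'+hv$. Then
$$\rho=h^{2k+3}\int\frac{b_1(s-v)\,b_1(s)}{\mu(\zeta'+hs)}\,ds.$$
The denominator is bounded below, by Lemma 3.1, and does not involve $v$. So $\rho$ vanishes for $|v|\ge2$, and $\rho$ and each of its derivatives in $v$ are $O(h^{2k+3})$. Since $nh^{2k+3}\le1$, the function $(1+\rho)^n-1$ and each of its derivatives in $v$ are $O(nh^{2k+3})$.

The substitution contributes a factor $h$, and the oscillating factor becomes $e^{-ihrv}$. Estimate directly when $hr\le1$, and integrate by parts $2k+2$ times in $v$ when $hr>1$. The second term of (6.6) is then at most $Cnh^{2k+4}(1+hr)^{-2k-2}$. ∎

Nonnegativity enters in the next step.

**Theorem 6.1** If $T$ is a distribution estimate having the marginalization property, then for $0<h\le h_n$,
$$\Big|E_0\int(\hat T(t)-\hat f(t))\,V(t)\,dt\Big|\ \ge\ ch^2.\tag{6.7}$$

*Proof.* Let $\varphi_\eta$ be the $N(0,\eta^2I)$ density. Multiply (6.4) by $(2\pi)^{-k}e^{-\eta^2|t|^2/2}$ and integrate over $t$. By Fourier inversion, the left side becomes
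$$E_1[(T*\varphi_\eta)(Z)]-E_1[(g*\varphi_\eta)(Z)].$$
The first expectation is nonnegative. The possible functions $g$ are bounded in $L^1$, and are uniformly bounded and equicontinuous on $B$. So, as $\eta\to0$, the second expectation tends to $E_1g(Z)\le-ch^2$. On the right side, dominated convergence applies, because $|\hat T-\hat f|\le2$ and the bound (6.5) is integrable. ∎

*Proof of Theorem 4.1.* Write $R_j=R_j(T,\mathcal G)$.

First, every $R_j$ is at least $c/n$. Indeed, for a small constant $c'>0$, the densities $f_*$ and $f_*+c'n^{-1/2}\omega p_1$ belong to $\mathcal G$. Their $n$-fold products have bounded chi-squared divergence, and their squared distance in each of the norms in (2.2) is of order $1/n$. The two-point bound applies (Tsybakov 2009, Theorem 2.2).

Next put $\Delta(t)=(E_0|\hat T(t)-\hat f(t)|^2)^{1/2}$. Theorem 6.1, Lemma 6.2, and the Cauchy–Schwarz inequality give, for $h\le h_n$,
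$$ch^2\le\int\Delta(t)(1+|t|)^{-k-1}dt+n^{1/2}h^{k+2}\int\Delta(t)(1+h|t|)^{-k-1}dt.\tag{6.8}$$
An average risk over $\mathcal G$ does not exceed the worst-case risk. We may therefore apply the Cauchy–Schwarz inequality again, with the weights in (2.2). The first integral in (6.8) is at most $CR_l^{1/2}$ for each $l=0,\ldots,k$. For $j=1,\ldots,k$, the second integral is at most
$$CR_j^{1/2}\Big[\int|t|^{k-j}(1+h|t|)^{-2k-2}dt\Big]^{1/2}\le CR_j^{1/2}\,h^{j/2-k}.$$
Writing $R_{\min}=\min_lR_l$, we obtain
$$c\le(R_{\min}/h^4)^{1/2}+(nh^jR_j)^{1/2},\qquad j=1,\ldots,k.$$
So there is a constant $c_1>0$ such that, for every $h\le h_n$,
$$R_{\min}\le c_1h^4\quad\text{implies}\quad R_j\ge c_1/(nh^j),\qquad j=1,\ldots,k.\tag{6.9}$$

Now choose $h=\min\{h_n,(R_{\min}/c_1)^{1/4}\}$, which is positive. Then $R_j\ge c_1h^4$ for all $j$. If $h<h_n$, (6.9) supplies the other term of (4.1) for $j\ge1$. If $h=h_n$, that term is at most $Ch^4$, because $j+4\le2k+3$. For $j=0$, the term $1/n$ was obtained at the outset. ∎

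## 7. TOTAL VARIATION

Squared error is severe on an estimate whose density has poles, as a filtered-variate Dirichlet density may. The limitation persists in the total variation norm $\|\cdot\|_{TV}$, which does not require the estimate to have a density at all.

**Theorem 7.1** In the setting of Theorem 4.1, suppose $f_*$ is infinitely differentiable on $R^k$ and has compact support. For all sufficiently large $n$, every distribution estimate having the marginalization property satisfies
$$\sup_{f\in\mathcal G}E\,\|T-f\|_{TV}\ge c\,(n\log n)^{-2/(k+4)}.\tag{7.1}$$
The estimate $K_h$, with $h=n^{-1/(k+4)}$, has worst-case error $O(n^{-2/(k+4)})$.

The lower bound rests on the following lemma.

**Lemma 7.1** Under these hypotheses, let $h=(n\log n)^{-1/(k+4)}$, and put
$$W(y)=\int e^{it\cdot y}\,V(t)\,dt.$$
For large $n$, we have $\sup_y|W(y)|\le C$ outside an event of probability at most $n^{-4}$ in experiment 0.

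*Proof.* Condition on $p$; all bounds will be uniform in $p$. The data lie in a fixed bounded set, and $f$ and its marginals are bounded. Also, $\mu_{u,M_up}(s)$ is now smooth in $(u,s)$ for $|s|\le\frac34$. Write
$$L_{u,\zeta}=1+S_{u,\zeta}+D_{u,\zeta},\qquad S_{u,\zeta}=\sum_i\xi_{u,\zeta}(u\cdot x_i),$$
and split $W=W_0+W_1+W_2$ correspondingly. The smoothness of $a_u$ gives $|W_0|\le C$.

*The linear term.* The substitution $\zeta=u\cdot x_i-hs$ in (6.3) gives
$$W_1(y)=h^2\sum_iH\big((y-x_i)/h,\ x_i\big),\qquad H(v,x)=\int e^{it\cdot v}\sigma(t,x)\,dt,$$
where
$$\sigma(ru,x)=\frac{1}{\mu_{u,M_up}(u\cdot x)}\int a_u(u\cdot x-hs)\,b_1(s)\,e^{irs}\,ds.$$
Here $\sigma$ is zero unless $|u\cdot x|\le\frac12$. As a function of $(r,u)$ it is smooth, and it and all its derivatives decrease faster than any power of $r$, uniformly in $h$ and in bounded $x$. Its derivatives of order $l$ in $t$ are therefore $O(|t|^{-l}(1+|t|)^{-k-2})$.

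It follows that $H$ and its gradient in $v$ are bounded, and that
$$|H(v,x)|\le C(1+|v|)^{-k}.\tag{7.2}$$
To verify (7.2) for $|v|\ge1$, cut the integral smoothly at $|t|$ of order $1/|v|$. The inner part is $O(|v|^{-k})$ directly. After $k+1$ integrations by parts, the outer part is at most
$$C|v|^{-k-1}\int_{|t|\ge1/|v|}|t|^{-k-1}dt=O(|v|^{-k}).$$

The summands of $W_1(y)$ are independent, and they have mean zero because each $\xi_{u,\zeta}$ does. By (7.2), they are bounded by $Ch^2$ and have variance at most $Ch^{k+4}$. For any fixed $N$, Bernstein's inequality gives
$$|W_1(y)|\le C_N\big[(nh^{k+4}\log n)^{1/2}+h^2\log n\big]\le 2C_N,$$
except with probability $n^{-N}$. The gradient of $W_1$ is $O(n)$, and (7.2) bounds $W_1$ by a constant for $|y|\ge n$. A union bound over a grid of polynomially many points, with $N$ large, gives $\sup|W_1|\le C$ except with probability $n^{-5}$.

*The remainder.* Put $\delta=nh^{2k+3}\log n=h^{k-1}$, and write $\partial=h\,\partial/\partial\zeta$. For $0\le l\le2k$, the summands of $\partial^lS$ have mean zero, size $O(h^{k+1})$, and variance $O(h^{2k+3})$. Also $nh/\log n\to\infty$. Bernstein's inequality and a polynomial grid in $(u,\zeta)$ show that, except with probability $n^{-5}$,
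$$|\partial^lS_{u,\zeta}|\le C\delta^{1/2},\qquad \#\{i:\ |u\cdot x_i-\zeta|\le h\}\le Cnh,\tag{7.3}$$
for all $u$, all $|\zeta|\le\frac14$, and all $l\le2k$. For the count, use slabs of twice the width at the grid points.

Let
$$U=S-\log L=\sum_i[\xi(u\cdot x_i)-\log(1+\xi(u\cdot x_i))].$$
Only the observations counted in (7.3) contribute to $\partial^lU$, and each contributes $O(h^{2k+2})$. Hence $\partial^lU=O(\delta)$. Since
$$D=[e^{S-U}-1-(S-U)]-U,$$
we obtain $\partial^lD=O(\delta)$ for $l\le2k$. Therefore
$$G_u(\zeta)=(1-\partial^2)^k[a_u(\zeta)D_{u,\zeta}]$$
is $O(\delta)$ uniformly. Polar coordinates and integration by parts in $\zeta$ give
$$W_2(y)=h^{-k}\iint G_u(\zeta)\,J\big((u\cdot y-\zeta)/h\big)\,d\zeta\,du,\qquad J(s)=\int_0^\infty\frac{r^{k-1}e^{irs}}{(1+r^2)^k}\,dr.$$
For $k\ge2$, the function $r_+^{k-1}(1+r^2)^{-k}$ and its weak derivative are square integrable, so $J$ is integrable. Thus $|W_2|\le Ch^{1-k}\delta=C$. ∎

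*Proof of Theorem 7.1.* The bandwidth in Lemma 7.1 satisfies $h\le h_n$ for large $n$. The integral in (6.7) equals the integral of $W$ against the signed measure $T-f$. So
$$ch^2\le E_0\big[\|T-f\|_{TV}\,\sup|W|\big].$$
By (6.5) and Minkowski's inequality, $(E_0\sup|W|^2)^{1/2}\le Cn^{1/2}$. Since $\|T-f\|_{TV}\le2$, the exceptional event of Lemma 7.1 contributes $O(n^{-3/2})=o(h^2)$. The rest is at most $CE_0\|T-f\|_{TV}$, which proves (7.1).

For the upper bound, the members of $\mathcal G$ have a common compact support and uniformly bounded second derivatives. The integrated absolute bias of $K_h$ is thus $O(h^2)$. Its integrated standard deviation is at most
$$C(nh^k)^{-1/2}\int(f*\varphi_{h/\sqrt2})^{1/2}=O\big((nh^k)^{-1/2}\big).$$
Take $h=n^{-1/(k+4)}$. ∎

## 8. DISCUSSION

The filtered-variate construction leaves much freedom in the choice of weights, linear dilation, and prior components. On standard classes, no use of that freedom can improve on the rates of a normal kernel estimate, and neither can any other construction that keeps nonnegativity and the marginalization property. The wish for a consistent density together with the accuracy of the empirical distribution can be met, in the sense of Corollary 4.2(iii), only through dimension three. A nonlinear dilation, as suggested at the end of Dickey, Garthwaite, and Bian (1989), can improve these rates only by giving up the marginalization property.

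The hypotheses should be kept in view. We use marginalization for all linear combinations, which is the form the filtered-variate estimate satisfies. The argument does not cover a requirement on the coordinate marginals alone. We also require a probability distribution for every sample. It would not be enough to ask for nonnegativity with high probability under $\mathcal G$, since the signed estimate of Theorem 3.1 provides that. Finally, the bounds concern the worst case over a family, and a particular estimate may do much better at a particular population.

We have not determined the sharp constants, or whether the logarithm in (7.1) can be removed. The simplest repair of $g$ in (5.1) would add its negative part, which is approximately a truncated paraboloid, the shape of the Epanechnikov kernel. This suggests asking whether that kernel's optimality among nonnegative kernels extends, over suitable classes, to all estimates with the marginalization property.
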